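\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sC}{\mathcal C}
\newcommand{\sG}{\mathcal G}
\newcommand{\sN}{\mathcal N}
\newcommand{\sh}{\mathfrak s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-Accuracy Global Solutions to Typical Nonconvex Problems\\ by Annealing of Hamilton-Jacobi PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximals of nonconvex functions and optimal controls of nonlinear systems are global minimizers. In the worst case, finding them takes exponentially many function values. We show that, at a random initial point, the cost is governed by the sharpness of the global minimizer. For any periodic Lipschitz function of $n$ variables, a zero-order algorithm solves the proximal problem to accuracy $\varepsilon$ with $n\,e^{O(\kappa)}\,\mathrm{polylog}(1/\varepsilon)$ evaluations, where $\kappa$ bounds that sharpness. Nothing is assumed about the other local minima or the barriers between them. The result extends, with one explicit factor, to nonperiodic functions at Gaussian points and to nonlinear control systems. Lower bounds show that exponential dependence on $\kappa$ and randomness of the initial point are both necessary.
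\end{abstract}

\section{Introduction}

Global optimization, optimal control and first-order Hamilton-Jacobi (HJ) equations share one basic task, which is to minimize a nonconvex function plus a quadratic. Heaton, Wu Fung and Osher \cite{HFO} showed that, under mild assumptions, repeating this task finds the global minimum of a continuous function. They proposed to carry it out by adding a viscosity $\delta$ to the HJ equation and sampling the Cole-Hopf formula.

The difficulty is that accuracy $\varepsilon$ generally needs $\delta\lesssim\varepsilon$, and the sampled weights then degenerate. For an affine function of slope $G$ at time $t$, their relative variance is already $e^{G^2t/\delta}-1$. This leaves open when the HJ approach can reach a global minimizer at a cost polynomial in the dimension and in the number of correct digits.

We show that it can at typical points, provided the global minimizer itself is not sharp. Our method, Hamilton-Jacobi Viscosity Annealing (HJ-VA), repeatedly halves the viscosity while it maintains a list of sampling centers. An integral inequality for HJ equations limits the total weight of all competing wells, so a short list suffices at every viscosity.

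\paragraph{Contribution} We prove the following.
\begin{itemize}[label={\small$\blacktriangleright$},itemsep=0pt]
\item Proximals of arbitrary Lipschitz functions at random points can be computed with a number of evaluations linear in $n$, polylogarithmic in $1/\varepsilon$ and exponential in the sharpness (Theorem \ref{thm:prox}).
\item The vanishing viscosity error obeys a one-sided exponential moment bound that needs no smoothness and, for periodic data, has constant one in every dimension (Theorem \ref{thm:visc}).
\item Both results hold for nonlinear control systems in which the controls act by volume-preserving flows (Theorem \ref{thm:control}).
\item Neither the exponential dependence on sharpness nor the randomness can be removed (Theorem \ref{thm:lower}).
\end{itemize}

\section{Viscosity Annealing}

For $f\colon\R^n\to\R$ and $t>0$, the Moreau envelope is
\begin{equation}\label{eq:prox}
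u(x,t)\triangleq\min_{y\in\R^n}\ f(y)+\frac1{2t}\|y-x\|^2,
\end{equation}
and $\mathrm{prox}_{tf}(x)$ is the set of minimizers. The substitution $y=x+\sqrt t\,a$ turns \eqref{eq:prox} into a case of
\begin{equation}\label{eq:general}
U\triangleq\min_{a\in\R^D}\varphi(a),\qquad \varphi(a)\triangleq F(a)+\tfrac12\|a\|^2 .
\end{equation}
Throughout, $F$ is $L$-Lipschitz with $L>0$, and $Z$ is a standard Gaussian vector.

\begin{definition}
The \emph{sharpness} of a minimizer $a^\star$ of \eqref{eq:general} is
\[
\sh(a^\star)\triangleq\sup_{\delta>0}\ -\ln\E\exp\left(-\frac{F(a^\star+\sqrt\delta Z)-F(a^\star)+\sqrt\delta\ip{a^\star}{Z}}{2\delta}\right).
\]
The sharpness of $y^\star\in\mathrm{prox}_{tf}(x)$ is that of $a^\star=(y^\star-x)/\sqrt t$ for $F(a)=f(x+\sqrt t\,a)$.
\end{definition}

Sharpness measures how far $F$ rises above its tangent plane under a random perturbation of $a^\star$. Digging further wells into $f$ cannot increase it, as long as $y^\star$ remains a minimizer. Lemma \ref{lem:sharp} gives two bounds. If a paraboloid with Hessian $H$ lies above $f$ and touches it at $y^\star$, then
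\[
\sh(y^\star)\le\tfrac12\ln\det(I+tH/2).
\]
If $\E f(y^\star+rZ)\le f(y^\star)+\Lambda r^2/2$ for all $r>0$, then $\sh(y^\star)\le t\Lambda/4$.

The only regularity required of the objective is the following.

\begin{assumption}\label{ass:f}
The function $f$ is $G$-Lipschitz.
\end{assumption}

Thus $D=n$ and $L=G\sqrt t$. Let $\sG$ be the closed convex hull of the gradients of $f$. Its Gaussian width is $\omega\triangleq\E\max_{g\in\sG}\ip gZ\le G\sqrt n$. The next assumption specifies a typical point and defines a number $A\ge1$.

\begin{assumption}\label{ass:x}
One of the following holds:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $f$ is periodic with respect to a full-rank lattice, $x$ is uniform on a period cell, and $A=1$;
\item $x\sim\sN(x_0,\sigma^2I)$ for some $x_0$ and $\sigma>0$, and $A=\exp(t\omega/\sigma)$.
\end{enumerate}
\end{assumption}

In the second case, \eqref{eq:prox} is a fixed nonconvex problem perturbed by a random linear term.

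\begin{theorem}[Global Minimization]\label{thm:prox}
Let Assumptions \ref{ass:f} and \ref{ass:x} hold. Given $\kappa\ge0$, $\varepsilon>0$ and $p\in(0,1)$, run Algorithm \ref{alg} with
\begin{equation}\label{eq:K}
K=\kappa+2\ln(12A\ell/p),\qquad \ell\triangleq\ln(e+L^2/\varepsilon).
\end{equation}
It makes at most $n\,e^{680K}=n\,(2e^{\kappa}A\ell/p)^{O(1)}$ evaluations of $f$. Outside an event of probability at most $p$, over $x$ and the samples drawn, the following holds. If $\mathrm{prox}_{tf}(x)$ contains a point of sharpness at most $\kappa$, then the output $\hat a$ gives a point $\hat y=x+\sqrt t\,\hat a$ with
\[
f(\hat y)+\frac1{2t}\|\hat y-x\|^2\le u(x,t)+\varepsilon .
\]
\end{theorem}

The remaining work is $n^2e^{O(K)}$ operations, where we count real arithmetic, elementary functions and scalar random draws at unit cost. Lemma \ref{lem:dist} converts accuracy in value into accuracy in position, at the price of a logarithmic change in $\ell$.

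\begin{algorithm}[t]
\caption{Hamilton-Jacobi Viscosity Annealing (HJ-VA)}\label{alg}
\begin{algorithmic}[1]
\STATE HJ-VA$(F,L,K,\varepsilon)$: \hfill $\vartriangleleft$ Input, with $K\ge3$
\STATE $M\leftarrow\lceil e^{6K}\rceil$,\ \ $N\leftarrow\lceil De^{670K}\rceil$,\ \ $B\leftarrow e^{641K}$,\ \ $J\leftarrow\lceil2\log_2(340K(1+L^2/\varepsilon))\rceil$
\STATE $\delta\leftarrow L^2$,\ \ $\hat U\leftarrow F(0)$,\ \ $c_1,\dots,c_M\leftarrow0$
\FOR{$k=1,\dots,J$}
\STATE Define $\mu$ and $w$ by \eqref{eq:w} \hfill $\vartriangleleft$ Truncated Cole-Hopf weights
\STATE $\hat\alpha\leftarrow$ average of $w$ over $N$ samples from $\mu$
\FOR{$i=1,\dots,M$}
\STATE Draw $Y\sim\mu$ and accept it with probability $w(Y)$; repeat until acceptance or the $N$th draw
\STATE Draw $\theta$ uniformly from $[1,2]$ and set $\xi\leftarrow Y+\sqrt{\theta\delta}\,Z$ \hfill $\vartriangleleft$ Random time
\STATE Draw $Y_1,\dots,Y_N\sim\mu(\cdot\mid\xi,\theta)$ and set $\hat Y\leftarrow\sum_jw(Y_j)Y_j\big/\sum_jw(Y_j)$
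\STATE $c_i^+\leftarrow\xi+(1+1/\theta)(\hat Y-\xi)$ \hfill $\vartriangleleft$ Over-relaxed step
\ENDFOR
\STATE $\hat U\leftarrow\hat U-\delta\ln(B\hat\alpha)$,\ \ $c_i\leftarrow c_i^+$ for all $i$,\ \ $\delta\leftarrow\delta/2$ \hfill $\vartriangleleft$ Halve the viscosity
\ENDFOR
\RETURN a point $\hat a\in\{0,c_1,\dots,c_M\}$ with the least value of $\varphi$
\end{algorithmic}
\end{algorithm}

\section{Connections to Vanishing Viscosity}

The envelope $u$ is the viscosity solution of $u_t+\frac12\|Du\|^2=0$ with initial data $f$. When $\frac\delta2\Delta u$ is added to the right side, the solution is $u^\delta(x,t)=-\delta\ln\E\exp(-f(x+\sqrt{\delta t}\,Z)/\delta)$. In the notation of \eqref{eq:general}, this is
\[
U^\delta\triangleq-\delta\ln\E\exp\big(-F(\sqrt\delta Z)/\delta\big).
\]
The viscous error has an algorithmic meaning, because
\begin{equation}\label{eq:q}
e^{(U-U^\delta)/\delta}=\int q,\qquad\text{where}\quad q(a)\triangleq(2\pi\delta)^{-D/2}e^{-(\varphi(a)-U)/\delta}.
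\end{equation}
Each well of $\varphi$ contributes to this integral according to its depth and width. An optimal well on which $F$ is affine contributes about one. So \eqref{eq:q} counts the wells that a sampler must tell apart. The count can blow up as $\delta\to0$ at individual points, but it cannot do so on average.

\begin{theorem}[Typical Viscous Error]\label{thm:visc}
If Assumptions \ref{ass:f} and \ref{ass:x} hold, then
\[
\E\exp\left(\frac{2\,(u(x,t)-u^\delta(x,t))}{\delta}\right)\le A\qquad\text{for all }\delta>0 .
\]
In the other direction, $u^\delta(x,t)-u(x,t)\le2\delta\,\sh(y^\star)$ for every $x$ and every $y^\star\in\mathrm{prox}_{tf}(x)$.
\end{theorem}

The first inequality applies the integral maximum principle for the heat equation \cite{Aronson,Grigoryan}, with the inviscid solution as the exponential weight. It is the reason Theorem \ref{thm:prox} needs no hypothesis on the other local minima.

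\section{Time Evolution of Control Systems}

The same argument covers many time steps and nonlinear dynamics. Given $y_0=x$ and controls $a=(a_1,\dots,a_m)$ with $a_i\in\R^{d_i}$, define
\begin{equation}\label{eq:system}
y_i=T_i^{a_i}\Phi_i(y_{i-1}),\qquad F_x(a)\triangleq\sum_{i=1}^mf_i(y_i).
\end{equation}
The maps $\Phi_i$ are the free dynamics, and the flows $T_i$ describe the effect of the controls. The optimal control problem is \eqref{eq:general} with $F=F_x$ and $D=\sum_id_i$.

\begin{assumption}\label{ass:control}
The states lie in a separable metric space $X$ with a $\sigma$-finite Borel measure $\lambda$, and $x$ has a continuous density $\rho$ with respect to $\lambda$. For each $i$:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $\Phi_i$ is a homeomorphism of $X$, and the image of $\lambda$ under $\Phi_i$ has a continuous density $j_i$;
\item $T_i$ is a jointly continuous action of the group $\R^{d_i}$ on $X$ that preserves $\lambda$;
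\item $f_i$ is continuous, and there is a compact convex set $\sC_i\subset\R^{d_i}$ such that, for all $x$ and all values of the other controls, $F_x$ is Lipschitz in $a_i$ with $-\nabla_{a_i}F_x\in\sC_i$ almost everywhere.
\end{enumerate}
\end{assumption}

Examples of $T_i$ are translations $y\mapsto y+B_ia_i$, with $B_i$ of any rank, and flows of smooth divergence-free vector fields on a closed manifold. Flows with different indices need not commute. We may take $L^2=\sum_i\max_{c\in\sC_i}\|c\|^2$.

For a fixed control $a$, let $\rho_a$ be the continuous density of $y_m$ given by change of variables. Put
\begin{equation}\label{eq:A}
A\triangleq\int_X\ \max_{a\in\sC_1\times\dots\times\sC_m}\rho_a\,d\lambda\ \ge1 .
\end{equation}
If $\lambda$ is a probability measure and $\rho=1$, then $A\le\prod_i\sup j_i$. In particular, $A=1$ when $x$ is drawn from an invariant measure.

\begin{theorem}[Global Optimal Control]\label{thm:control}
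Let Assumption \ref{ass:control} hold, and let $A$ be any finite upper bound for \eqref{eq:A}. Then
\begin{equation}\label{eq:moment}
\E\, e^{2(U-U^\delta)/\delta}\le A\qquad\text{for all }\delta>0.
\end{equation}
Algorithm \ref{alg}, with $K$ given by \eqref{eq:K}, makes at most $De^{680K}$ evaluations of $F_x$. The probability that \eqref{eq:general} has a minimizer of sharpness at most $\kappa$ and yet $\varphi(\hat a)>U+\varepsilon$ is at most $p$.
\end{theorem}

The Lipschitz constant enters only through its logarithm. Thus sensitivity that grows exponentially with the number of steps has only a polynomial effect through $\ell$. Letting the step size tend to zero gives a result for first-order equations with nonlinear drift, valid after shocks have formed.

\begin{corollary}\label{cor:hjb}
Fix $R,t>0$. Let $f$, $V$ and the vector field $b$ be $C^2$ on $\R^n/\mathbb Z^n$. Suppose $R$ bounds $\|\nabla f\|$, $\|\nabla V\|$, $\|Db\|_{\rm op}$, $|\mathrm{div}\,b|$, $\|b\|/\sqrt n$, and the nuclear norms of $\nabla^2f$, $\nabla^2V$ and $\nabla^2\ip eb$ for all unit vectors $e$. Let $u$ be the viscosity solution of
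\[
u_t+\tfrac12\|Du\|^2-\ip b{Du}=V,\qquad u(\cdot,0)=f .
\]
For uniform $x$ and $\varepsilon\in(0,1)$, the value $u(x,t)$ can be estimated with root-mean-square error at most $\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$, from $C(R,t)\,n^3\varepsilon^{-c}$ evaluations of $f$, $V$ and $b$. The exponent $c$ is an absolute constant.
\end{corollary}

\section{Center Estimation}

\paragraph{Truncated Weights} Each pass of Algorithm \ref{alg} samples from a Gaussian mixture and caps the Cole-Hopf weights:
\begin{equation}\label{eq:w}
\mu\triangleq\frac1M\sum_{i=1}^M\sN(c_i,\delta I),\qquad
w(a)\triangleq\min\left\{1,\ \frac{(2\pi\delta)^{-D/2}e^{-(\varphi(a)-\hat U)/\delta}}{B\,\mu(a)}\right\}.
\end{equation}
We identify distributions with their densities. Line 10 uses the conditional law $\mu(\cdot\mid\xi,\theta)$ of $Y'\sim\mu$ given $Y'+\sqrt{\theta\delta}Z=\xi$. This is again a Gaussian mixture. Its components are $\sN\big(\frac{\theta c_i+\xi}{1+\theta},\frac{\theta\delta}{1+\theta}I\big)$, with probabilities proportional to $\exp\big(-\frac{\|\xi-c_i\|^2}{2(1+\theta)\delta}\big)$.

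\paragraph{Over-Relaxed Steps} A sample from the optimal well typically lies at distance about $\sqrt{D\delta}$ from $a^\star$. Using it as the next center would cost a factor exponential in $D$. Line 11 removes this noise. Without truncation, that line is the update of \cite{HFO} applied to $\varphi$, with time $\theta$ and step size $1+1/\theta$. Lemma \ref{lem:heat} shows that, for random $\theta$, it lands within $O(\sqrt{K\delta})$ of $a^\star$ with probability $e^{-O(K)}$. This radius depends neither on $D$ nor on the errors of earlier passes.

\paragraph{Limitations} Our exponents are large, and we make no claim about practical performance. Sharpness can be of order $n$, and then the bound is exponential in the dimension. The guarantee also concerns a random point $x$, so it does not minimize a prescribed function in the worst case. The last two restrictions apply to every algorithm.

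\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $t=1$. Consider randomized algorithms that make at most $Q$ evaluations and succeed with probability at least $2/3$ on every function in the stated class.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item Let $1\le d\le n$. Take the $\mathbb Z^n$-periodic, $5\sqrt d$-Lipschitz functions all of whose proximal points have sharpness at most $3d/2$. Estimating $u(x,1)$ at a uniform $x$ with error less than $d/16$ requires $Q\ge2^d/3$.
\item Take the concave $n^{-1/2}$-Lipschitz functions, for which $\omega\le1$ and $\sh\le0$. Estimating $u(0,1)$ with error less than $1/(64n)$ requires $Q\ge4^n/3$.
\end{enumerate}
\end{theorem}

\section{Related Works}

\paragraph{Sampled Proximals} The estimator of \cite{HFO} was developed further in \cite{OHF,TFHO}. Zhang et al.\ \cite{Zhang} prove global convergence of proximal iterations whose errors are square summable. Naldi et al.\ \cite{Naldi} obtain oracle bounds at fixed viscosity, and note that existing schedules with vanishing viscosity need exponentially growing batches. Global convergence of related sampling schemes is studied in \cite{Fornasier,Lauga,Yi}, and the worst-case cost of sampling a Lipschitz tilt of a Gaussian in \cite{Tilt}. We know of no published bound for general nonconvex proximals that is polynomial in both $n$ and $\ln(1/\varepsilon)$ under a condition on the minimizer alone.

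\paragraph{Global and Smoothed Optimization} Partition methods can converge geometrically when all near-optimal sets are small, with constants that are in general exponential in the dimension \cite{Munos}. Random perturbation of the input is the idea of smoothed analysis \cite{ST}. It has been applied to discrete problems \cite{BV}, low-rank quasi-concave minimization \cite{KN} and continuous optimization \cite{CC}. The principle that viscous smoothing favors wide minima is due to the work on local entropy \cite{Chaudhari}.

\paragraph{Hamilton-Jacobi Equations} Darbon and Osher \cite{DO} treat convex data, and finite minima of convex data, in high dimension. Extensions to nonconvex problems \cite{CDOY} use local optimization from random starting points. Kappen \cite{Kappen} introduced path sampling for stochastic control. The uniform vanishing viscosity rate $\sqrt\delta$ of \cite{CL} improves to the optimal $\delta\ln(1/\delta)$ for quadratic Hamiltonians \cite{CD}. Averaged and almost-everywhere rates appear in \cite{LT,CGM,LTY}. Our algorithm needs exponential integrability of the error with a dimension-free constant, which Theorem \ref{thm:visc} supplies.

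\paragraph{Monte Carlo Tools} Algorithm \ref{alg} borrows population-based proposals \cite{PMC}, truncated importance weights \cite{Ionides} and Tweedie's formula \cite{Efron}. Differentiating a divergence along two simultaneous heat flows is a known device, used for example in \cite{CCSW}.

\section{Examples}

We hold $p$ fixed in these examples.

\paragraph{Many Pieces} Let $f$ be the minimum of $k$ affine $G$-Lipschitz functions, given as a black box. Then $\sh\le0$ and $\omega\le G\sqrt{2\ln k}$. For fixed $tG/\sigma$, Theorem \ref{thm:prox} uses $n\,k^{o(1)}\ell^{O(1)}$ evaluations.

\paragraph{Varying Nonconvex Directions} Let $f$ be periodic and Lipschitz with $\Delta f\le\Lambda$ in the sense of distributions. Then $\sh\le t\Lambda/4$ at every proximal point. The cost is $n\,e^{O(t\Lambda)}\ell^{O(1)}$, however the directions of negative curvature vary from point to point.

\paragraph{Quantum Control} Let $x$ be uniform on the unit sphere of $\mathbb C^n$ and let each $\Phi_i$ be unitary. Let $T_i^{a}=\exp(-\mathrm i\,a\sqrt{t/m}\,H_i)$ for $a\in\R$, where $H_i$ is Hermitian with norm at most one. Take only a terminal cost $\ip{y_m}{Wy_m}$, with $W$ Hermitian. Differentiating gives $L\le2\sqrt t\|W\|$ and $\Delta F_x\le4t\|W\|$, so $\sh\le t\|W\|$. Since $A=1$, an $\varepsilon$-optimal pulse with $m$ amplitudes is found with $m\,e^{O(t\|W\|)}\ell^{O(1)}$ simulations.

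\section{Conclusion}

At a typical point, the total weight of the near-optimal wells stays bounded at every viscosity. A list of Gaussian centers can therefore follow any global minimizer of bounded sharpness down to very small viscosity. This gives high-accuracy global solutions of nonconvex proximal and control problems at polynomial cost. Open problems include the optimal constant in the exponent and the extension to nonquadratic control costs.

\begin{thebibliography}{99}\small
\bibitem{Aronson} D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.}, 1967.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem{Calderon} A. P. Calder\'on. Ergodic theory and translation-invariant operators. \emph{PNAS}, 1968.
\bibitem{CGM} F. Camilli, A. Goffi and C. Mendico. Quantitative and qualitative properties for Hamilton-Jacobi PDEs via the nonlinear adjoint method. arXiv:2307.12932.
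\bibitem{PMC} O. Capp\'e, A. Guillin, J.-M. Marin and C. P. Robert. Population Monte Carlo. \emph{J. Comput. Graph. Statist.}, 2004.
\bibitem{CD} L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton-Jacobi equations. arXiv:2502.09103.
\bibitem{Chaudhari} P. Chaudhari, A. Oberman, S. Osher, S. Soatto and G. Carlier. Deep relaxation: partial differential equations for optimizing deep neural networks. \emph{Res. Math. Sci.}, 2018.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{CDOY} Y. T. Chow, J. Darbon, S. Osher and W. Yin. Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations. arXiv:1704.02524.
\bibitem{CC} D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
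\bibitem{CL} M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. \emph{Math. Comp.}, 1984.
\bibitem{DO} J. Darbon and S. Osher. Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere. arXiv:1605.01799.
\bibitem{Tilt} The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
\bibitem{Efron} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 2011.
\bibitem{Evans} L. C. Evans. \emph{Partial Differential Equations}. AMS, second edition, 2010.
\bibitem{Fornasier} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.
\bibitem{Grigoryan} A. Grigor'yan. Integral maximum principle and its applications. \emph{Proc. Roy. Soc. Edinburgh A}, 1994.
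\bibitem{HFO} H. Heaton, S. Wu Fung and S. Osher. Global solutions to nonconvex problems by evolution of Hamilton-Jacobi PDEs. arXiv:2202.11014.
\bibitem{Ionides} E. L. Ionides. Truncated importance sampling. \emph{J. Comput. Graph. Statist.}, 2008.
\bibitem{Kappen} H. J. Kappen. Path integrals and symmetry breaking for optimal control theory. \emph{J. Stat. Mech.}, 2005.
\bibitem{KN} J. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. \emph{FOCS}, 2007.
\bibitem{Lauga} G. Lauga, C. Molinari and S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364.
\bibitem{LT} C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton-Jacobi solutions. \emph{Numer. Math.}, 2001.
\bibitem{LTY} Z. Liu, H. V. Tran and Y. Yu. Sharp global and almost everywhere convergence rates for periodic homogenization of viscous quadratic Hamilton-Jacobi equations. arXiv:2604.19948.
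\bibitem{Munos} R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{NeurIPS}, 2011.
\bibitem{Naldi} E. Naldi, H. Labarri\`ere, C. Molinari and S. Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929.
\bibitem{OHF} S. Osher, H. Heaton and S. Wu Fung. A Hamilton-Jacobi-based proximal operator. \emph{PNAS}, 2023.
\bibitem{ST} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{J. ACM}, 2004.
\bibitem{TFHO} R. J. Tibshirani, S. Wu Fung, H. Heaton and S. Osher. Laplace meets Moreau: smooth approximation to infimal convolutions using Laplace's method. \emph{JMLR}, 2025.
\bibitem{Vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 1996.
\bibitem{Yi} Z. Yi, C. Pan, G. Shi and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
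\bibitem{Zhang} M. Zhang, F. Han, Y. T. Chow, S. Osher and H. Schaeffer. Inexact proximal point algorithms for zeroth-order global optimization. arXiv:2412.11485.
\end{thebibliography}

\appendix
\section{Proofs}

We first analyze Algorithm \ref{alg} on a fixed instance, then prove the integral inequality, and finally combine the two. The first two lemmas are elementary.

\begin{lemma}\label{lem:basic}
Problem \eqref{eq:general} has a minimizer, and $F(0)-L^2/2\le U\le F(0)$. Every minimizer $a^\star$ satisfies $\|a^\star\|\le L$ and $\varphi(a)-U\le2L\|a-a^\star\|+\frac12\|a-a^\star\|^2$ for all $a$.
\end{lemma}
\begin{proof}
The first sentence follows from $\varphi(a)\ge F(0)-L\|a\|+\|a\|^2/2$. The inequality $\varphi(a^\star)\le\varphi((1-r)a^\star)$ gives $(r-r^2/2)\|a^\star\|^2\le rL\|a^\star\|$. Letting $r\to0^+$ shows $\|a^\star\|\le L$. The last claim follows by expanding $\|a\|^2$ about $a^\star$.
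\end{proof}

\begin{lemma}\label{lem:sharp}
Let $a^\star$ minimize \eqref{eq:general}.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item If $H$ is symmetric and $F(a^\star+z)\le F(a^\star)+\ip gz+\frac12\ip z{Hz}$ for all $z$, then $\sh(a^\star)\le\frac12\ln\det(I+H/2)$.
\item If $\E F(a^\star+rZ)\le F(a^\star)+\Theta r^2/2$ for all $r>0$, then $\sh(a^\star)\le\Theta/4$. The hypothesis holds when $\Delta F\le\Theta$ in the sense of distributions.
\end{enumerate}
\end{lemma}
\begin{proof}
In i), the right side plus $\frac12\|a^\star+z\|^2$ is minimized at $z=0$. Hence $g=-a^\star$ and $I+H\succeq0$. Now use $\E e^{-\ip Z{HZ}/4}=\det(I+H/2)^{-1/2}$. Part ii) follows from Jensen's inequality. For its last claim, the heat equation shows that $s\mapsto\E F(a^\star+\sqrt sZ)$ has derivative at most $\Theta/2$.
\end{proof}

The next lemma is the source of the linear dependence on dimension. It combines Tweedie's formula \cite{Efron} with the heat flow device of \cite{CCSW}, applied here to the Hellinger affinity.

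\begin{lemma}\label{lem:heat}
Let $\nu=\sN(a^\star,\delta I)$, and let $\pi$ be a probability density with $\int\sqrt{\pi\nu}\ge e^{-2K}$. Let $Y\sim\pi$, $Z$, and a uniform $\theta\in[1,2]$ be independent. Put
\[
\xi=Y+\sqrt{\theta\delta}Z,\qquad \bar Y=\E[Y\mid\xi,\theta],\qquad c=\xi+(1+1/\theta)(\bar Y-\xi).
\]
Then $\|c-a^\star\|^2\le288K\delta$ with probability at least $e^{-4K}/4$.
\end{lemma}
\begin{proof}
Let $\pi_\theta$ and $\nu_\theta$ be the convolutions of $\pi$ and $\nu$ with $\sN(0,\theta\delta I)$. We express $c-a^\star$ through these densities (Step 1), bound it under their geometric mean (Step 2), and change measure (Step 3).

\textbf{Step 1.} Differentiating the convolution gives $\bar Y-\xi=\theta\delta\nabla\ln\pi_\theta(\xi)$. Since $\nu_\theta=\sN(a^\star,(1+\theta)\delta I)$, we also have $a^\star-\xi=(1+\theta)\delta\nabla\ln\nu_\theta(\xi)$. Therefore
\begin{equation}\label{eq:score}
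c-a^\star=(1+\theta)\,\delta\,\nabla\ln(\pi_\theta/\nu_\theta)(\xi).
\end{equation}

\textbf{Step 2.} Put $\tau_\theta=\sqrt{\pi_\theta\nu_\theta}$ and $h(\theta)=\int\tau_\theta$. By Cauchy-Schwarz, $\tau_\theta\ge\sqrt{\pi\nu}*\sN(0,\theta\delta I)$ and $h\le1$. So $e^{-2K}\le h\le1$. Both $\pi_\theta$ and $\nu_\theta$ are smooth positive solutions of the heat equation with generator $\frac\delta2\Delta$, and direct differentiation gives
\[
\partial_\theta\tau_\theta-\frac\delta2\Delta\tau_\theta=\frac\delta8\,\tau_\theta\,\|\nabla\ln(\pi_\theta/\nu_\theta)\|^2 .
\]
Multiply by $\chi(\xi/R)$, where $\chi$ is a smooth, radially nonincreasing cutoff equal to one near the origin. Integrate over $\xi$ and over a subinterval of $[1,2]$, and let $R\to\infty$. The Laplacian term is $O(R^{-2})$ because $h\le1$, and the right side converges monotonically. Thus $h$ is absolutely continuous. By \eqref{eq:score} and $(1+\theta)^2\le9$, it satisfies $h'(\theta)\ge\frac1{72\delta}\int\|c-a^\star\|^2\tau_\theta$ almost everywhere. Hence
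\[
\int_1^2\!\!\int\|c-a^\star\|^2\,\frac{\tau_\theta(\xi)}{h(\theta)}\,d\xi\,d\theta\le72\,\delta\ln\frac{h(2)}{h(1)}\le144K\delta .
\]

\textbf{Step 3.} Let $S$ be the set of pairs $(\xi,\theta)$ with $\|c-a^\star\|^2\le288K\delta$. Markov's inequality gives $\iint_S\tau_\theta/h(\theta)\ge1/2$, so $\iint_S\tau_\theta\ge e^{-2K}/2$. By Cauchy-Schwarz, $\iint_S\pi_\theta\ge(\iint_S\tau_\theta)^2\ge e^{-4K}/4$. The left side is the probability in the statement.
\end{proof}

For the next three lemmas, fix $K\ge3$ and a minimizer $a^\star$ with $\sh(a^\star)\le K$. Call the state of Algorithm \ref{alg} \emph{valid at $\delta$} if
\[
\min_i\|c_i-a^\star\|^2\le620K\delta\qquad\text{and}\qquad|\hat U-U|\le6K\delta .
\]
We first check that truncation does not remove the optimal well.

\begin{lemma}\label{lem:trunc}
Suppose the state is valid at $\delta$ and $U-U^\delta\le K\delta$. Put $\alpha=\int w\mu$, $\pi=w\mu/\alpha$, $B'=Be^{(U-\hat U)/\delta}$ and $\nu=\sN(a^\star,\delta I)$. Then
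\[
e^{-2K}/4\le B'\alpha\le e^K,\qquad\alpha\ge e^{-650K},\qquad\int\sqrt{\pi\nu}\ge e^{-2K}.
\]
\end{lemma}
\begin{proof}
Let $q$ be as in \eqref{eq:q}, so that $\int q\le e^K$. We have $e^{635K}\le B'\le e^{647K}$ and $B'w\mu=\min(q,B'\mu)$. Expanding the squares gives
\[
q(a)/\nu(a)=\exp\big(-[F(a)-F(a^\star)+\ip{a^\star}{a-a^\star}]/\delta\big),
\]
and so the definition of sharpness yields
\begin{equation}\label{eq:overlap}
\int\sqrt{q\nu}\ge e^{-\sh(a^\star)}.
\end{equation}
Let $S=\{q>B'\mu\}$. Then $\mu(S)\le e^K/B'\le e^{-634K}$. Keeping only the component of $\mu$ nearest to $a^\star$ gives $\int\nu^2/\mu\le Me^{620K}\le e^{627K}$. Two applications of Cauchy-Schwarz show that $\nu(S)^2\le e^{-7K}$ and
\[
\int_S\sqrt{q\nu}\le\big(e^K\nu(S)\big)^{1/2}\le e^{-5K/4}\le e^{-K}/2 .
\]
Since $B'w\mu=q$ outside $S$, \eqref{eq:overlap} implies
\[
\sqrt{B'\alpha}\int\sqrt{\pi\nu}=\int\sqrt{B'w\mu\,\nu}\ge e^{-K}/2 .
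\]
All claims now follow from $\int\sqrt{\pi\nu}\le1$, $B'\alpha\le\int q\le e^K$ and $K\ge3$.
\end{proof}

The following lemma controls the sampling errors in one pass.

\begin{lemma}\label{lem:pass}
If the state is valid at $\delta$ and $U-U^\delta\le K\delta$, then Lines 5 to 13 produce a state valid at $\delta/2$ with probability at least $1-e^{-K}$.
\end{lemma}
\begin{proof}
We treat the value (Step 1), one center (Step 2), and the whole list (Step 3). Use the notation of Lemma \ref{lem:trunc} and put $\beta=e^{-6K}$. That lemma gives $N\alpha\ge32D/\beta^3$.

\textbf{Step 1.} Since $0<w\le1$, the variance of $\hat\alpha$ is at most $\alpha/N$. By Chebyshev's inequality, $|\hat\alpha-\alpha|\le\alpha/2$ except with probability $4/(N\alpha)\le e^{-K}/2$. The new value equals $U-\delta\ln(B'\hat\alpha)$. Its error is then at most $(2K+\ln8)\delta\le6K(\delta/2)$.

\textbf{Step 2.} If Line 8 ran until acceptance, it would return $Y\sim\pi$. The cap changes the outcome with probability at most $(1-\alpha)^N\le\beta$, so we analyze the uncapped version. Let $\bar Y$ and $c$ be as in Lemma \ref{lem:heat}, and put
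\[
\alpha_\xi=\int w\,d\mu(\cdot\mid\xi,\theta),\qquad v_\xi=\E\big[\|Y-\bar Y\|^2\mid\xi,\theta\big].
\]
Given $\theta$, the density of $\xi$ is $\mu_\theta(\xi)\alpha_\xi/\alpha$, where $\mu_\theta=\mu*\sN(0,\theta\delta I)$. Hence $\E[1/\alpha_\xi]=1/\alpha$. Also $\E v_\xi\le\E\|Y-\xi\|^2\le2\delta D$. By Markov's inequality, except with probability $2\beta$,
\[
\alpha_\xi\ge\beta\alpha\qquad\text{and}\qquad v_\xi\le2\delta D/\beta .
\]
Fix such a pair $(\xi,\theta)$ and write
\[
\hat Y-\bar Y=\frac{N^{-1}\sum_jw(Y_j)(Y_j-\bar Y)}{N^{-1}\sum_jw(Y_j)} .
\]
The denominator is below $\alpha_\xi/2$ with probability at most $4/(N\alpha_\xi)\le\beta$. The conditional law of $Y$ is $w\,\mu(\cdot\mid\xi,\theta)/\alpha_\xi$, and $w^2\le w$. So the numerator has mean zero and second moment at most $\alpha_\xi v_\xi/N$. Its norm exceeds $\alpha_\xi\sqrt\delta/4$ with probability at most
\[
\frac{16v_\xi}{N\delta\alpha_\xi}\le\frac{32D}{N\beta^2\alpha}\le\beta .
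\]
Outside these events $\|\hat Y-\bar Y\|\le\sqrt\delta/2$, and so $\|c_i^+-c\|\le\sqrt\delta$. By Lemmas \ref{lem:heat} and \ref{lem:trunc}, with probability at least $e^{-4K}/4-5\beta\ge e^{-4K}/8$,
\[
\|c_i^+-a^\star\|^2\le(\sqrt{288K}+1)^2\delta\le620K(\delta/2).
\]

\textbf{Step 3.} Given the current state, the $M$ new centers are independent. They all violate the last bound with probability at most $\exp(-e^{2K}/8)\le e^{-K}/2$. Adding the probability from Step 1 completes the proof.
\end{proof}

Iterating gives a guarantee for each fixed instance.

\begin{lemma}\label{lem:fixed}
Let $\delta_k=2^{-k}L^2$. If $U-U^{\delta_k}\le K\delta_k$ for $0\le k<J$, then $\varphi(\hat a)\le U+\varepsilon$ with probability at least $1-Je^{-K}$.
\end{lemma}
\begin{proof}
The initial state is valid at $\delta_0$ by Lemma \ref{lem:basic}. By Lemma \ref{lem:pass}, the final state is valid at $\delta_J$ with the stated probability. In that case Lemma \ref{lem:basic} gives
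\[
\varphi(\hat a)-U\le\big(2\sqrt{620K}+310K\big)L^22^{-J/2}\le340KL^22^{-J/2}\le\varepsilon .\qedhere
\]
\end{proof}

We turn to the integral inequality. For a Lipschitz function $g$ on $\R^d$, write
\[
Qg(x)=\min_a\ g(x+a)+\tfrac12\|a\|^2,\qquad Q^\delta g(x)=-\delta\ln\E e^{-g(x+\sqrt\delta Z)/\delta}.
\]
The computation below is the integral maximum principle \cite{Aronson,Grigoryan}. We add a moving weight $r$ to account for the law of the initial point.

\begin{lemma}\label{lem:imp}
Let $g_1,g_2$ be Lipschitz on $\R^d$, and let $\sC$ be compact and convex with $-\nabla g_2\in\sC$ almost everywhere. Let $\rho\ge0$ be continuous and put $\rho^\sharp(y)=\max_{a\in\sC}\rho(y-a)$. Then
\begin{equation}\label{eq:imp}
\int\rho\,e^{2(Qg_1-Q^\delta g_2)/\delta}\le\int\rho^\sharp\,e^{2(g_1-g_2)/\delta}.
\end{equation}
\end{lemma}
\begin{proof}
By monotone approximation from below, we may assume $\rho$ is Lipschitz with compact support. Mollifying $g_2$ preserves the gradient constraint and changes $g_2$ and $Q^\delta g_2$ by a uniformly small amount. So we may also assume $g_2$ is smooth with bounded derivatives of every positive order. For $s\in[0,1]$, define
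\[
u(x,s)=\min_a\ g_1(x+sa)+\tfrac s2\|a\|^2,\quad
v(x,s)=-\delta\ln\E e^{-g_2(x+\sqrt{\delta s}Z)/\delta},\quad
r(x,s)=\max_{a\in\sC}\rho(x-(1-s)a).
\]
The function $u$ is Lipschitz and satisfies $u_s=-\frac12\|\nabla u\|^2$ almost everywhere \cite[Section 3.3]{Evans}. The function $v$ is smooth and satisfies $v_s=-\frac12\|\nabla v\|^2+\frac\delta2\Delta v$. Since $\nabla v$ is a weighted average of $\nabla g_2$, we have $-\nabla v\in\sC$.

The weight $r$ is Lipschitz with compact support. Convexity of $\sC$ gives $r(x-ha,s+h)\le r(x,s)$ for $a\in\sC$ and $0\le h\le1-s$. Thus $r_s\le\ip a{\nabla r}$ for all $a\in\sC$ wherever $r$ is differentiable. In particular, $r_s+\ip{\nabla r}{\nabla v}\le0$ almost everywhere.

Put $P=e^{2(u-v)/\delta}$. The function $s\mapsto\int rP$ is Lipschitz. For almost every $s$, integrating the term with $\Delta v$ by parts gives
\begin{align*}
\frac d{ds}\int rP&=\int P\Big[r_s+\frac r\delta\big(\|\nabla v\|^2-\|\nabla u\|^2\big)-r\Delta v\Big]\\
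&=\int P\Big[r_s+\ip{\nabla r}{\nabla v}+\frac r\delta\big(\|\nabla v\|^2-\|\nabla u\|^2+2\ip{\nabla u-\nabla v}{\nabla v}\big)\Big]\\
&=\int P\Big[r_s+\ip{\nabla r}{\nabla v}-\frac r\delta\|\nabla u-\nabla v\|^2\Big]\ \le\ 0 .
\end{align*}
The two sides of \eqref{eq:imp} are the values of $\int rP$ at $s=1$ and $s=0$.
\end{proof}

Calder\'on's transference argument \cite{Calderon} carries this inequality to any measure-preserving action.

\begin{lemma}\label{lem:transfer}
Let $T$ be a continuous action of $\R^d$ on $X$ that preserves $\lambda$, and let $\sC\subset\R^d$ be compact and convex. Let $g_1,g_2$ and $\rho\ge0$ be continuous on $X$. Suppose each function $z\mapsto g_j(T^zy)$ is Lipschitz with negative gradient in $\sC$ almost everywhere. Define $Q$, $Q^\delta$ and $\rho^\sharp$ with $T^ay$ in place of $y+a$. Then \eqref{eq:imp} holds with both integrals taken against $\lambda$.
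\end{lemma}
\begin{proof}
Let $R_0=\max_{a\in\sC}\|a\|$. Choose a continuous $\chi\colon\R^d\to[0,1]$ equal to one for $\|z\|\le R$ and zero for $\|z\|\ge R+1$. Fix $y$, and apply Lemma \ref{lem:imp} to the functions $g_j(T^zy)$ and the weight $\chi(z)\rho(T^zy)$. Write $I_1$ and $I_2$ for the left and right integrands of \eqref{eq:imp} on $X$. The group law gives
\[
\int_{\|z\|\le R}I_1(T^zy)\,dz\le\int_{\|z\|\le R+1+R_0}I_2(T^zy)\,dz .
\]
Integrate over $y$. Tonelli's theorem and the invariance of $\lambda$ yield $R^d\int I_1\,d\lambda\le(R+1+R_0)^d\int I_2\,d\lambda$. Divide by $R^d$ and let $R\to\infty$.
\end{proof}

The last lemma shows that a point of nearly optimal value is typically close to the proximal point.

\begin{lemma}\label{lem:dist}
Under Assumptions \ref{ass:f} and \ref{ass:x}, the set of $\varepsilon$-optimal points of \eqref{eq:prox} has expected diameter at most $n\sqrt{\varepsilon t}\,(3+tG/\sigma)$. In the periodic case the term $tG/\sigma$ is absent.
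\end{lemma}
\begin{proof}
Let $y,y'$ be $\varepsilon$-optimal and put $h=\sqrt{\varepsilon t}$. Use $y$ as a competitor in \eqref{eq:prox} at $x+he_i$, and $y'$ at $x-he_i$. Adding the two inequalities gives
\[
\frac ht\,(y-y')_i\le3\varepsilon-\big[u(x+he_i,t)+u(x-he_i,t)-2u(x,t)\big].
\]
In the periodic case the bracket has mean zero. In the Gaussian case its mean is at least $-h^2G/\sigma$, because $u(\cdot,t)$ is $G$-Lipschitz and so the second partial derivatives of its Gaussian average are bounded by $G/\sigma$. Take the supremum over $y,y'$, then the expectation, and sum over $i$.
\end{proof}

We can now prove the main results, beginning with the most general.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:control}}]
We set up dynamic programming (Step 1), prove \eqref{eq:moment} (Step 2), bound the failure probability (Step 3), and count evaluations (Step 4).

\textbf{Step 1.} Put $f_0=0$. Let $g_i(y;a)=\sum_{k\ge i}f_k(y_k)$ along the trajectory with $y_i=y$ and later controls $a=(a_{i+1},\dots,a_m)$. Define
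\[
u_i(y)=\min_a\ g_i(y;a)+\tfrac12\|a\|^2,\qquad u_i^\delta(y)=-\delta\ln\E e^{-g_i(y;\sqrt\delta Z)/\delta}.
\]
All maps in \eqref{eq:system} are onto, so every state occurs at every step for some $x$. Thus $g_i$ is jointly continuous and $L$-Lipschitz in $a$, and $u_i,u_i^\delta$ are finite and continuous. Assumption \ref{ass:control}iii also gives
\[
g_i(T_i^{z'}y;a)\le g_i(T_i^zy;a)+\max_{c\in\sC_i}\ip c{z-z'}\qquad\text{for all }y,z,z',a .
\]
The operations defining $u_i$ and $u_i^\delta$ are monotone and commute with adding constants, so both functions inherit this inequality. They therefore satisfy the hypothesis of Lemma \ref{lem:transfer} for $T_i$ and $\sC_i$. With $Q_i$ and $Q_i^\delta$ the corresponding operators,
\[
u_m=u_m^\delta,\qquad u_{i-1}-u_{i-1}^\delta=(Q_iu_i-Q_i^\delta u_i^\delta)\circ\Phi_i,\qquad u_0(x)-u_0^\delta(x)=U-U^\delta .
\]

\textbf{Step 2.} Put $r_0=\rho$. Given $r_{i-1}$, let $\tilde r_i=(r_{i-1}\circ\Phi_i^{-1})\,j_i$ and $r_i(y)=\max_{a\in\sC_i}\tilde r_i(T_i^{-a}y)$. These functions are continuous, and $r_m$ is the integrand of \eqref{eq:A}. A change of variables and Lemma \ref{lem:transfer} give
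\[
\int r_{i-1}\,e^{2(u_{i-1}-u_{i-1}^\delta)/\delta}d\lambda=\int\tilde r_i\,e^{2(Q_iu_i-Q_i^\delta u_i^\delta)/\delta}d\lambda\le\int r_i\,e^{2(u_i-u_i^\delta)/\delta}d\lambda .
\]
Chaining these inequalities for $i=1,\dots,m$ proves \eqref{eq:moment}.

\textbf{Step 3.} By \eqref{eq:K}, we have $K\ge\max(3,\kappa)$ and $e^{K/2}\ge12A\ell/p$. Also $J\le18+3\ln K+3\ell\le6\ell e^{K/2}$. For each $k$, \eqref{eq:moment} and Markov's inequality show that $U-U^{\delta_k}>K\delta_k$ has probability at most $Ae^{-2K}\le e^{-K}$.

The set of $x$ admitting a minimizer of sharpness at most $\kappa$ is closed, by Lemma \ref{lem:basic} and dominated convergence. For $x$ in this set and outside the $J$ exceptional events, Lemma \ref{lem:fixed} applies. The total failure probability is at most $2Je^{-K}\le12\ell e^{-K/2}\le p$.

\textbf{Step 4.} The number of evaluations is at most
\[
1+J(N+2MN)+M\le4JMN\le96\,\ell De^{676.5K}\le De^{680K}.
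\]
Drawing one sample and computing its weight takes $O(MD)$ further operations.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:prox} and \ref{thm:visc}}]
Apply Theorem \ref{thm:control} with $m=1$, $\Phi_1=\mathrm{id}$, $T_1^ay=y+\sqrt t\,a$, $f_1=f$ and $\sC_1=-\sqrt t\,\sG$. In the periodic case $X$ is the torus and \eqref{eq:A} equals one. In the Gaussian case $X=\R^n$ and \eqref{eq:A} equals
\[
\int\max_{g\in\sG}\rho(y+tg)\,dy=\E\exp\max_{z\in-t\sG/\sigma}\Big(\ip zZ-\tfrac12\|z\|^2\Big).
\]
The McMullen-Vitale inequality \cite{Vitale} states that, for every compact $S\subset\R^n$,
\[
\E\exp\max_{z\in S}\big(\ip zZ-\tfrac12\|z\|^2\big)\le\exp\E\max_{z\in S}\ip zZ .
\]
So \eqref{eq:A} is at most $e^{t\omega/\sigma}$. This proves Theorem \ref{thm:prox} and the first claim of Theorem \ref{thm:visc}. Inequality \eqref{eq:overlap} uses only the definition of sharpness. Together with \eqref{eq:q} and Cauchy-Schwarz, it gives $e^{(U-U^\delta)/\delta}\ge(\int\sqrt{q\nu})^2\ge e^{-2\sh(a^\star)}$, which is the second claim.
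\end{proof}

\section{Passage to Continuous Time}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:hjb}}]
Below, $C$ denotes constants that depend only on $R$ and $t$. The viscosity solution has the standard control representation
\[
u(x,t)=\inf_\eta\ \int_0^t\Big(\tfrac12\|\eta\|^2+V(\gamma)\Big)ds+f(\gamma(t)),\qquad\gamma'=b(\gamma)+\eta,\quad\gamma(0)=x .
\]
We discretize and bound $A$ (Step 1), bound $L$ and the sharpness (Step 2), and control the errors (Steps 3 and 4).

\textbf{Step 1.} Take $m=\lceil C_1n/\varepsilon\rceil$ and $h=t/m$, where $C_1=C_1(R,t)\ge1$ is large and $hR\le1/2$. In \eqref{eq:system}, use $\Phi_i(y)=y+hb(y)$ and $T_i^ay=y+\sqrt h\,a$. Let $f_i=hV$ for $i<m$ and $f_m=hV+f$. Each $\Phi_i$ is a diffeomorphism of the torus, and $\ln\det(I+hDb)\ge-hR-nh^2R^2$. Since $m\ge n$, this gives $A\le\exp(tR+t^2R^2)$.

\textbf{Step 2.} Let $G_i$ and $N_i$ be the suprema, over states and controls, of the norm of $\nabla_yg_i$ and the nuclear norm of $\nabla^2_yg_i$. Then $G_m,N_m\le(1+h)R$, and the chain rule gives
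\[
G_{i-1}\le hR+(1+hR)G_i,\qquad N_{i-1}\le hR+(1+hR)^2N_i+hRG_i .
\]
Hence $G_i,N_i\le C$. We may take each $\sC_i$ to be a ball of radius $C\sqrt h$, so $L\le C$. Also $\Delta F_x\le\sum_{i=1}^mhN_i\le C$. By Lemma \ref{lem:sharp}, every minimizer has sharpness at most $C$.

\textbf{Step 3.} By Gr\"onwall's inequality, any control that does at least as well as $\eta=0$ satisfies $\frac12\int\|\eta\|^2\le C\int\|\eta\|$, and hence $\int\|\eta\|^2\le C$. Discrete minimizers satisfy $\|a^\star\|\le L$.

Given any $\eta$ with $\int\|\eta\|^2\le C$, set $a_i=h^{-1/2}\int_{(i-1)h}^{ih}\eta$. Then $\|a\|^2\le\int\|\eta\|^2$. Equality holds when $\eta$ is constant on each step, and every $a$ arises from such an $\eta$. The lengths $l_i$ of $\gamma$ over the steps sum to at most $C\sqrt n$. Lifting to $\R^n$, we have
\[
\|y_i-\gamma(ih)\|\le(1+hR)\|y_{i-1}-\gamma((i-1)h)\|+hRl_i .
\]
So $\|y_i-\gamma(ih)\|\le Ch\sqrt n$, and $F_x(a)$ differs from $\int V(\gamma)+f(\gamma(t))$ by at most $Ch\sqrt n$. Comparing the two problems in both directions gives $|u(x,t)-U|\le Ch\sqrt n\le\varepsilon/3$ for large $C_1$.

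\textbf{Step 4.} Apply Theorem \ref{thm:control} with accuracy $\varepsilon/3$ and $p=(\varepsilon/(2L^2+2))^2$, and return $\varphi(\hat a)$. Since $0$ is among the candidates, Lemma \ref{lem:basic} shows that $0\le\varphi(\hat a)-U\le L^2/2$ always. The root-mean-square error is therefore at most $2\varepsilon/3+\sqrt p\,L^2/2\le\varepsilon$. Finally, $D=nm$, each evaluation of $F_x$ uses $O(m)$ evaluations of the data, and $e^K\le C\varepsilon^{-5}$.
\end{proof}

\section{Derivation of the Lower Bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Both parts use the classical hidden-well argument. We construct a function $f_\varnothing$ and a random function $f_z$ such that no answer is correct for both, and such that $f_z(y)\ne f_\varnothing(y)$ has probability at most $\beta$ for each $y$. Run the algorithm on both with the same $x$ and the same internal randomness, independent of $z$. The runs differ with probability at most $Q\beta$. Success with probability $2/3$ on each forces $Q\beta\ge1/3$.

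i) Let $y'$ denote the first $d$ coordinates of $y$, and let $z$ be uniform on $[0,1]^d$. Put
\[
f_\varnothing=\frac d4,\qquad f_z(y)=\min\Big\{\frac d4,\ \frac{35}2\,\mathrm{dist}(y',z+\mathbb Z^d)^2\Big\}.
\]
The two functions differ only where the distance is below $\sqrt{d/70}$, so both are $5\sqrt d$-Lipschitz. A ball of radius $r$ in $\R^d$ has volume at most $(2\pi er^2/d)^{d/2}$, so we may take $\beta=2^{-d}$. At every point, each function is touched from above by a paraboloid with Hessian $\mathrm{diag}(35I_d,0)$. Lemma \ref{lem:sharp} gives $\sh\le\frac d2\ln18.5\le3d/2$. Finally, $u(x,1)=d/4$ for $f_\varnothing$, whereas $u(x,1)\le\frac12\mathrm{dist}(x',z+\mathbb Z^d)^2\le d/8$ for $f_z$.

ii) Let $r=n^{-1/2}$. Let $z$ be uniform on the ball of radius $r$ about the origin, and let $\Pi$ be the projection onto that ball. Put
\[
f_\varnothing(y)=\min_{\|k\|\le r}\Big(\tfrac12\|k\|^2-\ip ky\Big),\qquad
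f_z(y)=\min\Big\{f_\varnothing(y),\ \tfrac12\|z\|^2-\ip zy-\frac{r^2}{32}\Big\}.
\]
Both are concave and $r$-Lipschitz. The value $u(0,1)$ is $0$ for $f_\varnothing$ and $-r^2/32$ for $f_z$. If $f_z(y)\ne f_\varnothing(y)$, then $\|z-y\|^2<\|\Pi y-y\|^2+r^2/16$. The projection inequality $\|z-y\|^2\ge\|z-\Pi y\|^2+\|\Pi y-y\|^2$ then gives $\|z-\Pi y\|<r/4$. So we may take $\beta=4^{-n}$.
\end{proof}

\end{document}
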